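# On the Computational Price of Non-Stationarity in Linear Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-budget best-arm identification (BAI) in non-stationary linear bandits when the learner must run in polynomial time. With budget $T$, dimension $d$ and gap $\Delta$, the G-optimal design gives an error exponent of order $T/H_G$, where $H_G=d/\Delta^2$. Maynard-Zhang et al. (2026) improved this to $T/H_{\mathrm{Adjacent}}$ with an algorithm that enumerates the arms. We show that, unless $\mathsf{NP}=\mathsf{RP}$, their improvement cannot be attained in polynomial time, even when an arm is just a choice of $k$ out of $N$ items. On arm sets of this kind with $H_{\mathrm{Adjacent}}=O(H_G/d)$, a single change point holds every polynomial-time learner to the exponent $O(T/H_G)$. The loss is caused by non-stationarity, and we determine how it grows with the drift. Suppose the parameters stay within $V\Delta$ of their average. For $V\ge d^{\Omega(1)}$, polynomial time costs a factor $\Omega(\min\{V^2,d\})$. For every $V\ge1$, this factor is achievable up to logarithms on a class of arm sets containing our hard instances.

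## 1 Introduction

We ask whether the optimal rate for BAI in non-stationary linear bandits can be reached efficiently. In this problem the reward parameter may change in every round, and the learner must name the arm with the highest average reward. Xiong et al. (2024) obtained the complexity $H_G$ by sampling from a G-optimal design. Maynard-Zhang, Xiong, Jamieson and Fazel (2026), henceforth MXJF, observed that it suffices to compare arms joined by an edge of their convex hull. This gives the complexity $H_{\mathrm{Adjacent}}$, which can be far smaller, and they proved a corresponding lower bound.

Their algorithm, Adjacent-BAI, starts by listing all edges, in time polynomial in the number of arms. A slate of $k$ items out of $N$, however, has a short description and exponentially many possible values. One might hope to examine only the edges near the arms that currently look good. For stationary rewards, a strategy of this kind works. Under drift, the decisive edge may become apparent only in the second half of the experiment, although it had to be measured in the first half. The learner must then predict that edge from the arm set alone, and we show that this prediction is NP-hard.

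**Our contributions.**

- **Computational lower bound.** Theorem 1 shows that, unless $\mathsf{NP}=\mathsf{RP}$, every polynomial-time learner loses a factor $\Omega(d)$ against Adjacent-BAI. On the hard arm sets, linear optimization amounts to sorting, and a nearly G-optimal design is explicit.
- **Dependence on the drift.** With drift at most $V\Delta$ and $V\ge d^{\Omega(1)}$, the same theorem gives a loss of $\Omega(\min\{V^2,d\})$.
- **Nearly matching upper bound.** Theorem 2 attains the loss $\min\{O(d),\widetilde O(V^2)\}$ on a class containing the hard arm sets. In particular, the polynomial loss disappears for stationary rewards.

On our hardest arm sets, with $\Delta=1/(6d)$, the budgets for error probability $1/8$ are as follows.

| Environment | Running time | Budget |
|---|---|---|
| non-stationary | unrestricted | $O(\log d/\Delta^2)$ |
| stationary | polynomial | $O(\log^3 d/\Delta^2)$ |
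| one change point | polynomial | $\Omega(d/\Delta^2)$, unless $\mathsf{NP}=\mathsf{RP}$ |

## 2 Related Work

**Non-stationary identification.** Abbasi-Yadkori et al. (2018) treated multi-armed bandits, and Xiong et al. (2024) and MXJF treated linear bandits. The lower bounds in this line of work are information-theoretic. Our parameter sequences use the two-phase construction of Abbasi-Yadkori et al. in the form given by MXJF, where the second phase points toward an edge. We know of no earlier computational lower bound for this problem.

**Efficient identification with many arms.** Kuroki et al. (2020) and Du et al. (2021) gave polynomial-time algorithms for stationary combinatorial problems with full-bandit feedback. Du et al. raised the question of lower bounds for such algorithms in the fixed-confidence setting. The usual obstacle is the cost of computing a G-optimal design (see Zhu et al., 2022), and it is absent from our instances. Katz-Samuels et al. (2020) introduced designs that minimize a Gaussian width and computed them by stochastic optimization; see also Maiti et al. (2026). Our algorithm combines their design with phased elimination (Fiez et al., 2019). What we add is the comparison with $H_{\mathrm{Adjacent}}$ and the analysis under drift.

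**Geometry and hardness.** The convex hulls of our arm sets are $k$-set polytopes (Edelsbrunner et al., 1997; Andrzejak and Welzl, 2003). Minimizing the number of points in a halfspace is NP-hard (Johnson and Preparata, 1978), and our encoding of vertex covers resembles reductions of Höffgen et al. (1995). Testing adjacency is hard on the traveling salesman polytope (Papadimitriou, 1978), whereas on our polytopes it reduces to linear programming. The last step of our reduction is a standard pruning argument (see Ogihara, 1995). For hardness in other sequential learning problems, see Kane et al. (2022) and Kosoy and Pathak (2026).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_1,\dots,e_d$ for the standard basis, and $a\circ z$ for the entrywise product. We set $\|z\|_M^2=z^\top Mz$, and $A(\lambda)=\sum_x\lambda_xxx^\top$ for a distribution $\lambda$ on arms. The minimum size of a vertex cover of a graph $G$ is $\mathrm{vc}(G)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

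**Definition 1.** The *extreme points* of a finite set $\mathcal X\subset\mathbb R^d$ are the vertices of $\mathrm{conv}(\mathcal X)$. Two of them are *adjacent* if they span an edge. We write $\mathcal I$ for the set of adjacent pairs and $\mathcal I^x$ for the set of neighbors of $x$.

Every extreme point $x$ satisfies (Ziegler, 1995, Lemma 3.6)
$$\mathrm{conv}(\mathcal X)\subseteq x+\mathrm{cone}\{x'-x:x'\in\mathcal I^x\}.\tag{1}$$

## 4 Polynomial-Time BAI in Non-Stationary Linear Bandits

We use the model of MXJF. The arm set $\mathcal X$ spans $\mathbb R^d$, with $d\ge2$, and an unknown sequence $\theta_1,\dots,\theta_T$ is fixed in advance. In round $t$ the learner plays $x_t\in\mathcal X$ and sees $r_t=x_t^\top\theta_t+\epsilon_t$. The noise variables are independent, centered and 1-sub-Gaussian. At the end, the learner outputs a guess $\widehat x$ for the arm $x_*$ that maximizes $x^\top\bar\theta$, where $\bar\theta=\frac1T\sum_t\theta_t$.

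The *min-gap* is the minimum of $(x_*-x)^\top\bar\theta$ over extreme points $x\ne x_*$. The *drift* is $\max_t\|\theta_t-\bar\theta\|_\infty$. Throughout, $\|x\|_2\le3$ and $\|\theta_t\|_2\le1/3$, which is a rescaling of the assumption in MXJF's upper bound.

### 4.1 The Benchmark

Taking the infimum over designs with $A(\lambda)$ invertible, define
$$\rho(\mathcal X)=\inf_\lambda\max_{(x,x')\in\mathcal I}\|x-x'\|^2_{A(\lambda)^{-1}},\qquad H_{\mathrm{Adjacent}}=\frac{\rho(\mathcal X)}{\Delta^2},\qquad H_G=\frac d{\Delta^2}.$$
By Theorem 2 of MXJF, if $T\ge d^2$ and the min-gap is at least $\Delta$, then Adjacent-BAI satisfies
$$\mathbb P(\widehat x\ne x_*)\le|\mathcal I^{x_*}|\exp\left(-\frac T{36H_{\mathrm{Adjacent}}}\right).\tag{2}$$
This holds whatever the drift. All losses in this paper are measured against the exponent $T/H_{\mathrm{Adjacent}}$.

### 4.2 Subset Arm Sets and Adjacency

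**Definition 2.** A set $\mathcal B\subset\mathbb Q^d$ of $N$ *items* and an integer $k$ define the *subset arm set*
$$\mathcal X=\Big\{\frac1k\sum_{b\in S}b:\ S\subseteq\mathcal B,\ |S|=k\Big\}.$$
We call it *anchored* if every item has $\ell_1$-norm at most 3 and $e_1,\dots,e_d$ are arms. Subsets representing these $d$ arms are then part of the description.

On an anchored arm set, the uniform design on the basis has $\max_x\|x\|^2_{A(\lambda)^{-1}}\le9d$. It is therefore G-optimal up to a factor 9.

A *polynomial-time learner* is a randomized algorithm that receives the description of $\mathcal X$, the budget $T$, a lower bound $\Delta$ on the min-gap, and a number $V\ge1$ such that the drift is at most $V\Delta$. It names arms by subsets and reads rewards bit by bit. Its running time is polynomial in $T$ and the input length.

The edges of subset arm sets have the following well-known description.

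**Lemma 1 (Edges of subset arm sets).** *Given $w\in\mathbb R^d$, let $\tau$ be the $k$-th largest of the values $w^\top b$, $b\in\mathcal B$. Set*
$$U=\{b:w^\top b>\tau\},\qquad E=\{b:w^\top b=\tau\},\qquad j=k-|U|\ge1.$$
*The face of $\mathrm{conv}(\mathcal X)$ maximizing $w$ is an edge if and only if $j<|E|$ and $E$ is collinear. Its endpoints are obtained by adding to $U$ the first $j$ or the last $j$ items of $E$ along the line. In particular, $|\mathcal I^x|\le N^2$ for every extreme point $x$.*

Exchanging one item moves an arm by only $O(1/k)$. A long edge therefore needs many items on one line, together with a hyperplane through that line having few items above it. We use the second condition to encode a hard problem.

## 5 Lower Bound for Polynomial-Time Learners

**Theorem 1.** *Assume $\mathsf{NP}\ne\mathsf{RP}$ and fix $\beta>0$. Let $T,V,\Delta$ be rational-valued functions of $d$, computable in time $\mathrm{poly}(d)$. Suppose that $T\le\mathrm{poly}(d)$ is a positive even integer, $V\ge d^\beta$, and $0<\Delta\le1/(6d)$. Then, for every polynomial-time learner and infinitely many $d$, there exist*

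- *an anchored subset arm set in $\mathbb R^d$ with $N\le d^3$ and $H_{\mathrm{Adjacent}}\le C H_G/\min\{V^2,d\}$, and*
- *a parameter sequence with one change point, min-gap $\Delta$ and drift at most $V\Delta$,*

*such that, under standard Gaussian noise,*
$$\mathbb P(\widehat x\ne x_*)\ge\frac14\exp\left(-\frac{120\,T}{H_G}\right).\tag{3}$$

Take $\Delta=1/(6d)$ and $T=2d^4$, so that $T/H_G=d/18$. The theorem then shows that any polynomial-time guarantee of the form
$$\mathrm{poly}(N,1/\Delta)\cdot\exp\left(-\frac{T}{\kappa H_{\mathrm{Adjacent}}}\right)$$
must have $\kappa\ge c\min\{V^2,d\}$ for infinitely many $d$. Unrestricted drift is covered by $V\ge\sqrt d$. Since $T$ may also be a small multiple of $H_G$, the theorem applies at constant confidence too. The full proof is in Appendix A.

### 5.1 Proof Sketch of Theorem 1

**First step.** We build an arm set from $n$ graphs $G_1,\dots,G_n$, each on the vertex set $[n]$. Let $d=3n$, and for $i\in[n]$ put
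$$m_i=\tfrac12(e_{n+i}+e_{2n+i}),\qquad f_i=e_{n+i}-e_{2n+i}.$$
Let $\Omega=\{(2l-k-1)/(2k^2):l\in[k]\}$. These $k$ offsets are symmetric about zero and smaller than $1/(2k)$ in absolute value. The items are as follows.

| Type | Items | Range |
|---|---|---|
| axis | $(1+\omega)e_p$ | $p\in[n]$, $\omega\in\Omega$ |
| line | $m_i+(\pm\frac12+\omega)f_i$ | $i\in[n]$, $\omega\in\Omega$, both signs |
| graph | $m_i+e_p$ | $i,p\in[n]$ |
| graph | $m_i-e_p-e_{p'}$ | $i\in[n]$, $\{p,p'\}$ an edge of $G_i$ |

The items are distinct and have $\ell_1$-norm at most 3. Averaging over $\omega$ produces every standard basis vector, so the resulting subset arm set $\mathcal X$ is anchored. Also, $f_i^\top b=\pm1+2\omega$ for the line items with index $i$, and $f_i^\top b=0$ for all other items. Hence every arm satisfies
$$|f_i^\top x|\le1\ \text{ for all }i,\qquad\sum_i(f_i^\top x)^2\le\sum_i|f_i^\top x|\le2.\tag{4}$$

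The next lemma shows that a small vertex cover of $G_i$ creates a long edge in direction $f_i$. If only one graph has such a cover, the design value is small.

**Lemma 2 (One long direction).** *Suppose that $2\le k\le\sqrt d/22$, that $\mathrm{vc}(G_{i_*})\le3k/4$, and that $\mathrm{vc}(G_i)\ge k$ for all $i\ne i_*$. Then:*

*(a) $N\le d^3$ and $\rho(\mathcal X)\le80d/k^2$.*

*(b) There are adjacent arms $x^+,x^-$ with $x^+-x^-=\gamma f_{i_*}$ for some $\gamma\in[\frac14,1]$. Moreover, some $w$ with $\|w\|_\infty\le4$ satisfies $w^\top x^+=w^\top x^-\ge w^\top y+1/k$ for every other extreme point $y$.*

**Second step.** An accurate learner must favor the direction $f_{i_*}$ before the rewards give it any reason to. Run the learner for $T/2$ rounds on independent $\mathcal N(0,1)$ rewards, and record the scores
$$\sigma_i=\frac2T\sum_{t\le T/2}(f_i^\top x_t)^2 .$$
By (4), $\sigma_i\in[0,1]$ and $\sum_i\sigma_i\le2$. We write $\mathbb E_0$ for expectation in this run.

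**Lemma 3 (Accuracy forces a high score).** *Under the hypotheses of Lemma 2, let $T$ be even and $\Delta\le1/(6d)$. For every learner there is a sequence with one change point, min-gap $\Delta$ and drift at most $22k\Delta$ on which, under standard Gaussian noise,*
$$\mathbb P(\widehat x\ne x_*)\ge\tfrac14\exp\left(-8T\Delta^2\,\mathbb E_0\sigma_{i_*}\right).$$

**Third step.** A learner that beats (3) has $\mathbb E_0\sigma_{i_*}>5/n$. Simulating it therefore lets us discard half of the graphs while keeping $G_{i_*}$. We apply this to graphs that encode partial assignments of a Boolean formula, and recover a satisfying assignment one variable at a time.

## 6 Nearly Matching Upper Bound

We now show that small drift allows the learner to find the relevant directions from the rewards, without listing any edges.

### 6.1 The Width-Optimal Design

For a polytope $P\subseteq\mathrm{conv}(\mathcal X)$ of remaining candidates, define
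$$\phi_P(\xi)=\max_{y,y'\in P}(y-y')^\top\xi,\qquad F_P(a)=\mathbb E\,\phi_P(a\circ g),\qquad g\sim\mathcal N(0,I_d).$$
Here $a_j^{-2}$ represents the share of samples given to $e_j$. The vector $a$ ranges over the compact convex set
$$\mathcal A=\Big\{a\in[1,\sqrt{2d}]^d:\ \sum_ja_j^{-2}\le1\Big\}.$$
Following Katz-Samuels et al. (2020), we choose the design by minimizing the Gaussian width $F_P$, which is convex in $a$.

### 6.2 Width-Optimal Best-Arm Identification (Width-BAI)

Let $\varepsilon_q=2^{1-q}$, and let $R$ be the least $q\ge0$ with $\varepsilon_q<96V\Delta$. Each phase $q<R$ has length $T_q=\lfloor T/(24VR)\rfloor$, and phase $R$ uses the remaining $T_R$ rounds. If some phase has fewer than $2d$ rounds, the algorithm returns an arbitrary arm. Otherwise it proceeds as follows.

> **Algorithm 1: Width-BAI**
>
> Set $P_0=\mathrm{conv}(\mathcal X)$. For $q=0,\dots,R$:
>
> 1. Find $a\in\mathcal A$ with $F_{P_q}(a)\le2\min_{\mathcal A}F_{P_q}$.
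> 2. Form a list of $T_q$ basis arms containing each $e_j$ at least $T_q/(2a_j^2)$ times. Play it in uniformly random order.
> 3. Let $\widehat\theta_q$ be the vector of empirical means, each computed to accuracy $\Delta/100$.
> 4. If $q<R$, round $\max_{y\in P_q}y^\top\widehat\theta_q-\varepsilon_q/4$ down to a multiple $\tau_q$ of $\varepsilon_q/8$. Set $P_{q+1}=\{y\in P_q:y^\top\widehat\theta_q\ge\tau_q\}$.
>
> Return $\widehat x\in\arg\max_{x\in\mathcal X}x^\top\widehat\theta_R$.

The list in Step 2 exists because $\sum_j\lceil T_q/(2a_j^2)\rceil\le T_q/2+d\le T_q$.

**Theorem 2.** *Let $\mathcal X$ be an anchored subset arm set, and let $T\ge2d$ and $V\ge1$. Suppose the min-gap is at least $\Delta$ and the drift is at most $V\Delta$. Put $L=\log(4/\Delta)$. Then Algorithm 1 has a polynomial-time implementation with*
$$\mathbb P(\widehat x\ne x_*)\le6L\exp\left(-\frac{cT}{V^2\,L\log N\cdot H_{\mathrm{Adjacent}}}\right).\tag{5}$$
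*For arbitrary drift, playing the basis arms as evenly as possible in random order and returning the empirically best arm of $\mathcal X$ gives*
$$\mathbb P(\widehat x\ne x_*)\le N^2\exp\left(-\frac T{324\,d\,H_{\mathrm{Adjacent}}}\right).\tag{6}$$

Thus the loss in Theorem 1 is tight up to a constant for $V\ge\sqrt d$, and up to $L\log N$ for smaller $V$. Stationary rewards are covered by $V=1$. The full proof is in Appendix B.

### 6.3 Proof Sketch of Theorem 2

Write $H=H_{\mathrm{Adjacent}}$ and $\mathcal G(\varepsilon)=\{y\in\mathrm{conv}(\mathcal X):(x_*-y)^\top\bar\theta\le\varepsilon\}$.

**First step.** Adjacency enters only the analysis, where it shows that sets of nearly optimal points have small width.

**Lemma 4 (Adjacency bounds the width).** *If $P\subseteq\mathcal G(\varepsilon)$, then $\min_{\mathcal A}F_P\le12\varepsilon\sqrt{H\log(2N^2)}$. Moreover, $d\le288H$.*

**Lemma 5 (Computing the design).** *Step 1 of Algorithm 1 can be carried out in polynomial time with failure probability at most $e^{-T}$.*

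**Second step.** By Lemma 4, about $H\log N$ samples halve the largest gap among the candidates. This continues until the gaps are of the order of the drift $V\Delta$. These phases occupy an $O(1/V)$ fraction of the horizon, so omitting their rounds barely changes the average parameter. The last phase must reach accuracy $\Delta$ on candidates with gaps of order $V\Delta$, which costs the factor $V^2$.

## 7 Future Work

Three questions remain. The first is whether the factor $L\log N$ in (5) can be removed, along with the need to know $\Delta$ and $V$. The second is whether the lower bound $\Omega(V^2)$ extends to subpolynomial $V$. The third concerns arm sets that are not anchored. There, finding informative arms may be a second computational obstacle, and we do not know whether the two obstacles together force a loss larger than $d$ on subset arm sets.

## Appendix A: Lower Bound on Error Probability

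We use two results from complexity theory.

**Fact 1** (Dinur and Safra, 2005). There is a polynomial-time map from Boolean formulas $\psi$ to pairs $(G,h)$, where $G$ is a graph and $1\le h\le|V(G)|$, with the following property. If $\psi$ is satisfiable, then $\mathrm{vc}(G)\le h$. Otherwise $\mathrm{vc}(G)\ge1.36h$.

**Fact 2** (Valiant and Vazirani, 1986). Suppose a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one. Then $\mathsf{NP}=\mathsf{RP}$.

### A.1 Proof of Theorem 1

For $d=3n$, set $k=\lfloor\min\{V,\sqrt d\}/22\rfloor$. For large $d$, the arm sets of Lemma 2 satisfy
$$H_{\mathrm{Adjacent}}\le\frac{80H_G}{k^2}\le\frac{CH_G}{\min\{V^2,d\}},$$
and the sequences of Lemma 3 have drift at most $V\Delta$. These instances thus have all the properties listed in the theorem.

Suppose that, for all large $d$, some polynomial-time learner violates (3) on every such instance. Lemma 3 then gives $8\,\mathbb E_0\sigma_{i_*}>120/d$. In other words,
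$$\mathbb E_0\sigma_{i_*}>5/n\tag{7}$$
whenever the graphs satisfy the hypotheses of Lemma 2. We use this to construct the algorithm in Fact 2.

*From formulas to graphs.* Let $\psi$ be a formula with $m$ variables. Fact 1 maps every restriction of $\psi$ to a pair $(G,h)$, where $G$ has at most $M=\mathrm{poly}(|\psi|)$ vertices. Choose $n=\mathrm{poly}(|\psi|)$ large enough that (7) applies and $k\ge100M$. This is possible because $V\ge d^\beta$.

Replace $G$ by $\lceil k/(1.36h)\rceil$ disjoint copies of itself. The result has at most $kM\le k^2/100\le n$ vertices, and we add isolated vertices to reach exactly $n$. If the restriction is unsatisfiable, the cover number is now at least $k$. If it is satisfiable, the cover number is at most $k/1.36+h\le3k/4$.

*Pruning.* We maintain a list of at most $n/2$ assignments to an initial segment of the variables, starting with the empty assignment. Each of $m$ stages does the following.

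1. Extend every listed assignment by the next variable in both ways.
2. Form the graphs of the resulting restrictions. Add complete graphs on $[n]$, whose cover number is $n-1\ge k$, until there are $n$ graphs.
3. Build the arm set of Section 5.1. Average the scores $\sigma_i$ over $\lceil n^2\log(10m)\rceil$ independent runs of the learner on pure noise.
4. Keep the extensions whose average score is at least $4/n$.

The average scores sum to at most 2, so at most $n/2$ extensions survive. The procedure therefore runs in polynomial time on every formula.

Now suppose that $\psi$ has exactly one satisfying assignment and that its current prefix is listed. Exactly one extension is then satisfiable, so the hypotheses of Lemma 2 hold. By (7) and Hoeffding's inequality, that extension is discarded with probability at most $1/(10m)$. Hence the satisfying assignment is in the final list with probability at least $9/10$, and we find it by evaluating $\psi$.

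Finally, the learner reads only polynomially many bits of the Gaussian rewards. These can be sampled in polynomial time with a total variation error of at most $1/10$ over the whole procedure. Fact 2 gives $\mathsf{NP}=\mathsf{RP}$, a contradiction. ∎

### A.2 Technical Lemmas

**Proof of Lemma 1.** The $k$-subsets maximizing $w$ are the sets $U\cup J$ with $J\subseteq E$ and $|J|=j$. If $j=|E|$, the face is a point. If $j<|E|$, then for any two items of $E$ there are two such subsets that differ only by exchanging them. The directions of the face therefore span the same space as $E-E$. This proves the criterion, and the endpoints correspond to the two extreme choices of $J$.

It follows that every edge is parallel to a difference of two items. An extreme point lies on at most one edge parallel to a given line, so $|\mathcal I^x|\le N^2$. ∎

**Proof of Lemma 2.** *Part (a).* The number of items is at most $3nk+n(n+n^2/2)\le d^3$.

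Call the $2n$ lines $\mathbb Re_p$ and $\ell_i=m_i+\mathbb Rf_i$, for $p,i\in[n]$, *special*. The items on $\mathbb Re_p$ are exactly its $k$ axis items, and the items on $\ell_i$ are exactly its $2k$ line items. Consider an edge with difference vector $z$, exposed by a vector $w$, and take $\tau,U,E,j$ from Lemma 1. There are three cases.

*Case 1: $E$ lies on no special line.* Then $E$ has at most one item on each special line. Items on different special lines are nonzero and have disjoint supports, so no three of them are collinear. On the graph items, each coordinate takes at most three values, so a line contains at most three graph items. Thus $|E|\le5$, and the two endpoints differ by exchanging at most two items. Every item has squared Euclidean norm at most $5/2$, so
$$\|z\|_2^2\le\big(4\sqrt{5/2}\big)^2/k^2=40/k^2.$$

*Case 2: $E\subseteq\mathbb Re_p$.* At most $k$ items are exchanged, each for an item within distance $1/k$. Hence $\|z\|_2\le1/k$.

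*Case 3: $E\subseteq\ell_i$.* Then $w$ is constant on $\ell_i$. So $E$ consists of all $2k$ line items with index $i$, and $w^\top m_i=\tau$. Since $j\le k$ and $\Omega$ is symmetric, we have $z=\pm\gamma f_i$ with
$$\gamma=\frac2k\sum_{\omega\in\Omega_j}\Big(\frac12+\omega\Big)\in\Big[\frac jk,1\Big],\tag{8}$$
where $\Omega_j$ is the set of the $j$ largest offsets.

We claim that $i=i_*$. No graph item is in $E$, so $w_p\ne0$ for all $p\in[n]$. If $w_p>0$, then $m_i+e_p\in U$. If $\{p,p'\}$ is an edge of $G_i$ with $w_p,w_{p'}<0$, then $m_i-e_p-e_{p'}\in U$. Take every vertex of the first kind and one endpoint of every edge of the second kind. This is a vertex cover of $G_i$ of size at most $|U|\le k-1$, which proves the claim.

Now let $\lambda$ spread mass $1/2$ uniformly over the basis, and put an additional mass $1/4$ on each of $e_{n+i_*}$ and $e_{2n+i_*}$. In Cases 1 and 2,
$$\|z\|^2_{A(\lambda)^{-1}}\le2d\|z\|_2^2\le80d/k^2.$$
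In Case 3, $\|z\|^2_{A(\lambda)^{-1}}\le8\le80d/k^2$.

*Part (b).* Let $K$ be a minimum vertex cover of $G_{i_*}$, and set
$$w=4(e_{n+i_*}+e_{2n+i_*})+2\sum_{p\in K}e_p-\sum_{p\in[n]\setminus K}e_p.$$
The items have the following values under $w$.

- The line items with index $i_*$ have value 4.
- The item $m_{i_*}+e_p$ has value 6 if $p\in K$, and value 3 otherwise.
- The items $m_{i_*}-e_p-e_{p'}$ have value at most 3, because $K$ is a cover.
- Axis items have value at most 3, and items with index $i\ne i_*$ have value at most 2.

Hence $\tau=4$, $E=\mathcal B\cap\ell_{i_*}$, and $j=k-|K|\ge k/4$. By Lemma 1 and (8), $w$ exposes an edge $[x^-,x^+]$ with $x^+-x^-=\gamma f_{i_*}$ and $\gamma\in[\frac14,1]$.

A $k$-subset that does not maximize $w$ either omits an item of value 6 or contains an item of value at most 3. Its sum of the quantities $w^\top b-4$ is therefore at least 1 below the maximum. Dividing by $k$ gives the stated margin. ∎

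**Proof of Lemma 3.** Take $x^\pm,w,\gamma$ from Lemma 2(b), and put $v=(\Delta/\gamma)f_{i_*}$. Define two sequences by
$$\theta_t^\pm=\pm v\quad(t\le T/2),\qquad\theta_t^\pm=10k\Delta w\quad(t>T/2).$$
They are admissible, since $\|v\|_2\le4\sqrt2\Delta\le1/3$ and $\|10k\Delta w\|_2\le40k\sqrt d\,\Delta\le1/3$. Their drift is
$$\tfrac12\|10k\Delta w\mp v\|_\infty\le20k\Delta+2\Delta\le22k\Delta.$$

The averages are $\bar\theta^\pm=5k\Delta w\pm v/2$, so $(x^\pm-x^\mp)^\top\bar\theta^\pm=\Delta$. For any other extreme point $y$, Lemma 2(b) and (4) give
$$(x^\pm-y)^\top\bar\theta^\pm\ge5\Delta-\Delta/\gamma\ge\Delta.$$
So $x^\pm$ is the best arm under $\theta^\pm$, with min-gap $\Delta$.

Put
$$W=\sum_{t\le T/2}r_t\,x_t^\top v,\qquad S=\sum_{t\le T/2}(x_t^\top v)^2,\qquad s=\mathbb E_0S.$$
Since $\gamma\ge1/4$, we have $s\le8T\Delta^2\,\mathbb E_0\sigma_{i_*}$. Under pure noise, $W$ is a sum of martingale differences and $\mathbb E_0W^2=s$.

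Consider the history of the first half, including the learner's random bits. Its law under $\theta^\pm$ has density $\exp(\pm W-S/2)$ with respect to its law under pure noise. Given this history, the output has the same distribution under both sequences, because their second halves agree. The two conditional error probabilities therefore sum to at least 1. By Jensen's inequality,
$$\mathbb P_{\theta^+}(\widehat x\ne x^+)+\mathbb P_{\theta^-}(\widehat x\ne x^-)\ge\mathbb E_0e^{-|W|-S/2}\ge e^{-\sqrt s-s/2}\ge e^{-1/2-s}\ge\tfrac12e^{-s}.$$
One of the two terms on the left is at least $\frac14e^{-s}$. ∎

## Appendix B: Error Probability of Algorithm 1

We use three results.

**Fact 3** (MXJF, Lemma 5, whose proof applies to any spanning list). Suppose a fixed list of arms of norm at most 1 is played in uniformly random order against parameters of norm at most 1. Assume $M=\sum_tx_tx_t^\top$ is invertible. Let $\xi$ be the least-squares estimate minus the average parameter over these rounds. Then $z^\top\xi$ is $3\|z\|_{M^{-1}}$-sub-Gaussian for every $z$.

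**Fact 4** (generic chaining and the majorizing measure theorem; Talagrand, 2014, Chapter 2). Suppose $z^\top\xi$ is $\|z\|_\Sigma$-sub-Gaussian for every $z$. Let $\phi$ be a nonzero seminorm, and let $F=\mathbb E\,\phi(\Sigma^{1/2}g)$ with $g\sim\mathcal N(0,I_d)$. Then $\mathbb P(\phi(\xi)>t)\le2\exp(-ct^2/F^2)$ for all $t>0$.

**Fact 5** (Nemirovski et al., 2009, Section 2). Consider a convex function on a compact convex set of diameter $D$. Suppose it has unbiased stochastic subgradients $\zeta$ with $\mathbb E\exp(\|\zeta\|_2^2/M^2)\le e$. Then $s$ steps of averaged projected stochastic subgradient descent give additive error at most $CMD\log(2/\delta)/\sqrt s$, with probability at least $1-\delta$.

### B.1 Proof of Theorem 2

All gaps are at most 2, so $\Delta\le2$. The definition of $R$ then gives $R+1\le2L$.

Suppose first that some $T_q<2d$. Then $T\le CVLd\le CVLH$ by Lemma 4, so the right side of (5) exceeds 1 if $c$ is small enough. We may therefore assume that every $T_q\ge2d$. In that case $T_q\ge T/(48VR)$ for $q<R$, and $T_R\ge23T/24$.

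*Bias.* Let $\bar\theta_q$ be the average parameter during phase $q$. Let $\xi_q$ be the vector of exact empirical means in that phase minus $\bar\theta_q$. The drift bound gives $\|\bar\theta_q-\bar\theta\|_\infty\le V\Delta$ for every $q$. For the last phase we have more. The deviations $\theta_t-\bar\theta$ sum to zero, and at most $T/(24V)$ rounds precede phase $R$, so
$$\|\bar\theta_R-\bar\theta\|_\infty\le\Delta/23.$$
Since $\phi_{P_q}(\cdot)\le6\|\cdot\|_\infty$, it follows that
$$\phi_{P_q}(\widehat\theta_q-\bar\theta)\le\phi_{P_q}(\xi_q)+0.06\Delta+\begin{cases}6V\Delta,&q<R,\\ 6\Delta/23,&q=R.\end{cases}\tag{9}$$

Call a phase $q<R$ *good* if $\phi_{P_q}(\xi_q)\le\varepsilon_q/32$, and call phase $R$ good if $\phi_{P_R}(\xi_R)\le\Delta/2$. In a good phase $q<R$, the right side of (9) is at most $\varepsilon_q/8$, because $\varepsilon_q\ge96V\Delta$. In a good phase $R$, it is less than $\Delta$.

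*Correctness.* We claim that if all phases before $q$ are good, then
$$\mathcal G(\varepsilon_q/4)\subseteq P_q\subseteq\mathcal G(\varepsilon_q).\tag{10}$$
This holds for $q=0$. Assume it holds for a good phase $q<R$.

If $y\in\mathcal G(\varepsilon_q/8)$, then $y\in P_q$ and $(y'-y)^\top\widehat\theta_q\le\varepsilon_q/4$ for all $y'\in P_q$. Hence $y\in P_{q+1}$. Conversely, let $y\in P_{q+1}$. Since $x_*\in P_q$, the choice of $\tau_q$ gives $(x_*-y)^\top\widehat\theta_q\le3\varepsilon_q/8$. Hence $y\in\mathcal G(\varepsilon_q/2)$. This proves (10) for $q+1$.

Now suppose all phases are good. Then $\mathcal G(\Delta)\subseteq P_R$. Indeed, this is trivial if $R=0$, and otherwise follows from (10) and $\varepsilon_R\ge48V\Delta$. For an extreme point $x\ne x_*$, let $y$ be the point of the segment $[x_*,x]$ with gap exactly $\Delta$. By (9), $(x_*-y)^\top\widehat\theta_R>0$, and hence $(x_*-x)^\top\widehat\theta_R>0$. Therefore $\widehat x=x_*$.

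*Probability.* Condition on a history in which all phases before $q$ are good. By Lemmas 4 and 5, except with probability $e^{-T}$, Step 1 returns a vector $a$ with
$$F_{P_q}(a)\le24\varepsilon_q\sqrt{H\log(2N^2)}.$$
By Fact 3, $z^\top\xi_q$ is then $3\sqrt{2/T_q}\,\|a\circ z\|_2$-sub-Gaussian for every $z$. Fact 4 bounds the probability that phase $q$ is not good by
$$2\exp\Big(-\frac{cT_q}{H\log N}\Big)\quad(q<R),\qquad2\exp\Big(-\frac{cT_R}{V^2H\log N}\Big)\quad(q=R),$$
where the second bound uses $\varepsilon_R<96V\Delta$.

Both exponents are at least $cT/(V^2LH\log N)$. So is $T$, because $H\ge d/288$. Summing over the $R+1\le2L$ phases proves (5). The remaining steps of the algorithm are linear programs and a sort, so the running time is polynomial.

*Uniform sampling.* Every design has $A(\lambda)\preceq9I$, so every edge vector $z$ satisfies $\|z\|_2^2\le9\rho(\mathcal X)$. Each basis arm is played at least $T/(2d)$ times. By Fact 3, $z^\top(\widehat\theta-\bar\theta)$ is therefore sub-Gaussian with variance proxy $162\,d\rho(\mathcal X)/T$.

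By (1), an error requires $(x-x_*)^\top(\widehat\theta-\bar\theta)\ge\Delta$ for some $x\in\mathcal I^{x_*}$. A union bound over these at most $N^2$ neighbors proves (6). ∎

### B.2 Technical Lemmas

**Proof of Lemma 4.** By Cauchy–Schwarz, every arm satisfies
$$xx^\top\preceq\|x\|_1\,\mathrm{diag}(|x|)\preceq3\,\mathrm{diag}(|x|).$$
Given a design $\lambda$, define $a$ by
$$a_j^{-2}=\frac1{2d}+\frac16\sum_x\lambda_x|x_j|.$$
Then $a\in\mathcal A$ and $A(\lambda)\preceq18\,\mathrm{diag}(a_j^{-2})$. Since $\mathcal A$ is compact, there is $a^*\in\mathcal A$ with
$$\|a^*\circ(x-x')\|_2^2\le18\rho(\mathcal X)\qquad\text{for all }(x,x')\in\mathcal I.\tag{11}$$

By (1), any $y\in\mathcal G(\varepsilon)$ can be written as $y-x_*=\sum_{x\in\mathcal I^{x_*}}\alpha_x(x-x_*)$ with $\alpha_x\ge0$. Taking the inner product with $\bar\theta$ shows that $\sum_x\alpha_x\le\varepsilon/\Delta$. Hence
$$\phi_P(\xi)\le\frac{2\varepsilon}\Delta\max_{x\in\mathcal I^{x_*}}|(x-x_*)^\top\xi|.$$
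By (11) and the Gaussian maximal inequality,
$$F_P(a^*)\le\frac{2\varepsilon}\Delta\sqrt{18\rho(\mathcal X)}\sqrt{2\log(2N^2)}=12\varepsilon\sqrt{H\log(2N^2)}.$$

For the second claim, note that all arms lie in $\mathcal G(2)$. The same decomposition and (11) give $\|a^*\circ(e_j-e_{j'})\|_2\le4\sqrt{18H}$ for all $j\ne j'$. Some coordinate of $a^*$ is at least $\sqrt d$, so $d\le288H$. ∎

**Proof of Lemma 5.** The polytope $P_q$ is a linear image of $\{\pi\in[0,1]^N:\sum_b\pi_b=k\}$ intersected with $q$ halfspaces, each of polynomial bit length. Thus $\phi_{P_q}(\xi)$ can be computed by linear programming, together with a maximizer $z(\xi)\in P_q-P_q$.

Let $B=\max_j\phi_{P_q}(e_j)$. If $B=0$, every $a$ is optimal. Otherwise, Jensen's inequality conditionally on $g_j$ gives
$$F_{P_q}(a)\ge\mathbb E|a_jg_j|\;\phi_{P_q}(e_j)\qquad\text{for each }j.$$
So $\min_{\mathcal A}F_{P_q}\ge\sqrt{2/\pi}\,B$, and an additive error of $B/2$ suffices for Step 1.

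The vector $g\circ z(a\circ g)$ is an unbiased stochastic subgradient of $F_{P_q}$ at $a$, and its norm is at most $B\|g\|_2$. Fact 5 therefore applies with $M=2B\sqrt d$, $D\le\sqrt2\,d$ and $\delta=e^{-T}$. It reaches error $B/2$ in $O(d^3T^2)$ steps. Each step solves a linear program and projects onto the explicit convex set $\mathcal A$, and both can be done to the required precision in polynomial time. ∎
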